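# Interchangeable Agents Need No Communication: Tight Regret Rates for Decentralized Multi-Agent Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavan, Trivedi and Hemachandra proved an $\Omega(\sqrt K)$ regret lower bound over $K$ episodes for decentralized multi-agent stochastic shortest path problems (Dec-MASSPs) with linear models. They asked whether decentralized learning is strictly harder than centralized learning, and what part communication plays. We determine the dependence on $K$ for teams that cannot communicate, without any parametric assumption. Transitions and costs may change arbitrarily between episodes. The agents share random bits, each learns only from its own cost, and the team competes with the best of $N$ given joint policies. If the agents are interchangeable up to an error $\varepsilon$, the minimax regret is $\widetilde\Theta(\sqrt K+\varepsilon K)$, up to factors polynomial in $N$ and the number of agents. A central controller has regret $\widetilde\Theta(\sqrt K)$ for every $\varepsilon$. So interchangeable agents learn at the centralized rate, however they interact. Against an adversary, this was known for the collision game of multi-player bandits, where collisions can carry messages. Our result needs no such channel.

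## 1 Introduction

In a multi-agent stochastic shortest path problem, $n$ agents travel to a goal. The motion and cost of each agent depend on the others, and the team wants to minimize the average cost. Trivedi and Hemachandra [17] gave a learning algorithm for linear models in which neighbours exchange parameters at every step. Chavan, Trivedi and Hemachandra [7] proved a lower bound of order $\sqrt K$ for that setting.

That lower bound applies equally to a central controller, so it does not measure the cost of decentralization. Its authors list a separation from the single-agent problem, the effect of communication, and non-linear or misspecified models as open directions. They also remark that the team optimum cannot be learned without communication. We address the question behind these directions:

*When does a team that cannot communicate learn more slowly than a central controller?*

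We show that this happens only if the agents differ from one another. Identical robots or vehicles may affect each other in any way, and they still learn at rate $\sqrt K$. The proof has to overcome four difficulties.

(i) **There may be no channel.** The influence of one agent on another can be absent, faint, one-sided or of changing sign. We randomize play so that any influence large enough to matter reveals the plan of the agents who exert it.

(ii) **Agreement cannot be guaranteed.** Agents with different noisy data sometimes reach different decisions, and those who cause harm may never notice. We let the affected agents adopt the plan they have detected. Randomized stopping makes them do so in the same episode.

(iii) **An adversary can force frequent replanning.** Every change of plan risks a disagreement. We show that the trends which force a change can be exploited at a profit. The profit pays for making changes rarer, and only polylogarithmically many are needed.

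(iv) **An adopted plan may neglect the best policy.** We use a learner that plays a policy rarely only after building up a large lead over it.

Our contributions are the following.

- **A general upper bound.** Without communication, $\varepsilon$-interchangeable agents have regret $\widetilde O(\sqrt K+\varepsilon K)$, even with non-linear, adversarial dynamics and local observations.
- **The extent of the separation.** Both terms are necessary, whereas a central controller needs only the first.
- **Symmetric games.** In every finite symmetric game with adversarial costs and bandit feedback, players with shared randomness can compete with the social optimum at rate $\widetilde O(\sqrt K)$.

### 1.1 Related work

**Learning in SSPs.** For one agent and a linear mixture model, the lower bound of [16] is matched up to logarithms in [9]. The multi-agent results [17, 7] concern a fixed linear model.

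**Learning without communication.** In multi-player bandits, players who choose the same arm receive nothing. Boursier and Perchet [3] used collisions to send messages. Bubeck, Budzinski and Sellke [4] avoided collisions altogether when rewards are stochastic. For adversarial rewards without collision information, Bubeck, Li, Peres and Sellke [5] obtained the exponent $1-1/(2n)$, and Gan [12] recently obtained $1/2$. Gan's method sends bits through collisions and needs no shared randomness. We assume shared randomness and allow arbitrary interactions. General interactions have been studied in stationary environments, with a common mean reward [6] and, asymptotically, under an interdependence condition [15].

**Borrowed techniques.** We use shared random rounding from replicable learning [13], noisy thresholds in the spirit of the sparse vector technique [10], dyadic intervals [8] and the log-barrier update [11]. Negative regret as protection against rarely played actions comes from [1]. Profit from following trends appears in [14].

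| Reference | Interaction | Environment | Messages | Rate in $K$ |
|---|---|---|---|---|
| [17] | linear MASSP | fixed | every step | $\widetilde O(\sqrt K)$ |
| [7] | linear MASSP | fixed | arbitrary | $\Omega(\sqrt K)$ |
| [5] | collisions | adversarial | none | $\widetilde O(K^{1-1/(2n)})$ |
| [12] | collisions | adversarial | none | $\widetilde O(\sqrt K)$ |
| **This work** | any, $\varepsilon$-interchangeable | adversarial | none | $\widetilde\Theta(\sqrt K+\varepsilon K)$ |

*Table 1: Regret of decentralized teams.*

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

There are $n\ge2$ agents and $K$ episodes. In each episode the agents start at a common node and move until all have reached the goal. The environment of episode $t$ consists of a transition kernel, per-step costs in $[0,1]$ for each agent, and a rule for what each agent observes. An agent may, for example, see only its own node. The environments are unknown and arbitrary, but they are fixed before play begins.

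A *joint policy* says how each of $n$ roles acts on its observations. We are given a list of $N\ge2$ joint policies. Once roles are assigned, an agent *follows* $x\in[N]$ if it performs its role in joint policy $x$. Different agents may follow different joint policies.

**Assumption 1.** There is a known $B\ge1$ such that, whichever roles are assigned and whichever listed policies are followed, each agent's expected remaining cost in an episode is always at most $B$.

**Assumption 2 ($\varepsilon$-interchangeability).** Each episode has a comparison environment that satisfies Assumption 1 and is invariant under renaming the agents. For every choice of roles and followed policies, each agent's expected episode costs in the two environments differ by at most $\varepsilon B$. The value $\varepsilon$ is known.

For the upper bound we pad with cost-free episodes so that $K=2^J$. A *block of level $l$* is a dyadic interval $\{m2^l+1,\dots,(m+1)2^l\}\subseteq[K]$. Each episode lies in $J+1$ blocks. Every interval is a disjoint union of at most $2J$ blocks. For a sequence $\xi_t$ we write $\xi(I)=\sum_{t\in I}\xi_t$.

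### 2.2 Problem formulation

**Algorithm.** The agents know $K$ and share random variables that are independent of the environments. They exchange no messages. Each agent acts on the shared variables and on its own observations and costs.

**Performance criteria.** Let $C_t^i$ be the total cost of agent $i$ in episode $t$. Let $V_t^x$ be the expected average cost when all agents follow $x$, with agent $i$ in role $i$. The regret is
$$
\mathcal R(K)=\mathbb E\sum_{t=1}^K\frac1n\sum_{i=1}^nC_t^i-\min_{x\in[N]}\sum_{t=1}^KV_t^x .
$$

## 3 Our approach

### 3.1 Reduction to a convention game

In a *convention game with error $\varepsilon$*, agent $i$ picks $x_t^i\in[N]$ in episode $t$ and observes $Y_t^i\in[0,1]$. Given the past and the choices $\mathbf x_t$, the mean of $Y_t^i$ is within $\varepsilon$ of $f_t^i(\mathbf x_t)\in[0,1]$. The functions $f_t^i$ are fixed in advance and satisfy
$$
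x^i=x^j\quad\Longrightarrow\quad f_t^i(\mathbf x)=f_t^j(\mathbf x). \tag{1}
$$
Write $\ell_t(x)=f_t^i(x,\dots,x)$, and define
$$
\mathrm{Reg}=\mathbb E\sum_t\frac1n\sum_if_t^i(\mathbf x_t)-\min_x\sum_t\ell_t(x).
$$

**Lemma 1.** Suppose roles are assigned by a fresh shared random permutation in each episode. Under Assumptions 1 and 2, the agents then face a convention game with error $\varepsilon+2/K$, and $\mathcal R(K)\le3BJ\,\mathrm{Reg}+2\varepsilon BK$.

Condition (1) also holds, without any symmetry, when all agents have the same expected cost.

We now describe the algorithm for convention games. Put $\Lambda=1000n^2NJ$, $\gamma=1+\varepsilon\sqrt K$, and
$$
P=\Lambda^{32},\quad E=\Lambda^{36},\quad \sigma=\Lambda^{18}\gamma,\quad \theta=\Lambda^{92}\gamma,\quad \lambda=\Lambda^{177}\gamma,
$$
$$
h=\Lambda^{214}\gamma\sqrt K,\qquad r_1=\Lambda^{251}\gamma\sqrt K .
$$
The exponents are not optimized. We assume $r_1\le K$, since otherwise our bound is trivial.

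### 3.2 Plans and keys

A *word* is a sequence of at most $PJ$ letters from $\{-K-1,\dots,K+1\}^N$. A word of length $L$ has *scale* $r=2^{\lfloor L/P\rfloor}r_1$, and we put $R=\Lambda^{14}r$. A word also determines weights $w(x)$, caps $\kappa(x)$ and a distribution $p(x)=1/w(x)$ on $[N]$. The empty word has $w(x)=\kappa(x)=N$.

To append a letter $\nu$, let $\hat\xi(x)$ be $h\nu(x)$ clipped to magnitude $\min\{Kp(x),2\Lambda^3r\}$, and set
$$
w^+(x)=w(x)\bigl(1+8\hat\xi(x)/R\bigr)-\mu, \tag{2}
$$
where $\mu$ makes $1/w^+$ a probability vector. Then apply the first rule that fits.

1. If the new length is a multiple of $P$, reset all weights and caps to $N$.
2. If $w^+(x)>\kappa(x)$ for some $x$, multiply each such cap by $1+\Lambda^{-5}$ and reset all weights to $N$.
3. Otherwise set $w=w^+$.

The first two cases are called *restarts*. Note that $w\le\kappa$ always holds.

A *key* is a word together with a birth time in $\{0,\dots,K\}$. Each agent holds one key, initially the empty word with birth time $0$. A *phase* of an agent is a maximal interval of episodes in which its key is constant. Below, $p,w,r,R$ refer to the current key $k$ of the agent under discussion.

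A *direction* is a pair $d=(z,s)\in[N]\times\{\pm1\}$. For each level $l<J$ and direction $d$, the agent holds a *label* $b=b(l,d)\in\{0,1\}$. The label selects the distribution
$$
p^{b,d}(x)=p(x)\bigl(1+bs(\mathbf 1\{x=z\}-p(z))\bigr).
$$

### 3.3 Playing an episode

The shared randomness supplies independent uniform variables $a_t\in[N]$, $u_t\in[0,1]$ and
$$
v_t\in\mathcal V=\{(j-\tfrac12)/(2n^2):j\in[2n^2]\}.
$$
Given $v_t$, every possible key $k$ receives an independent bit $o_t(k)\sim\mathrm{Ber}(v_t)$. The draws below are common to the holders of a key and independent across keys.

- If $o_t(k)=1$, the key is *open*. Its holders follow $a_t$ if $u_t\le p(a_t)$, and a draw from $p$ otherwise. The resulting choice has law $p$.
- If $o_t(k)=0$, the key is *closed*. With probability $1/2$ the episode is *plain*, and the holders follow a draw from $p$. Otherwise a *mode* $(l,d)$ is drawn uniformly, along with one sample from each of $p^{0,d}$ and $p^{1,d}$. Each holder follows the sample selected by its own label $b(l,d)$.

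An episode is plain with probability $1/4$. Each mode has probability $q=1/(8NJ)$.

The agent records three kinds of statistics, all in $[-1,1]$:
$$
\begin{aligned}
\xi_t(x)&=\mathbf 1\{\text{plain}\}\,(\mathbf 1\{x_t^i=x\}-p(x))\,Y_t^i,\qquad \xi_{t,d}=s\,\xi_t(z),\\
\zeta_t(l,d)&=\mathbf 1\{\text{mode }(l,d)\}\,Y_t^i-4q\bigl(\mathbf 1\{\text{plain}\}\,Y_t^i+b(l,d)\,\xi_{t,d}\bigr),\\
\tau_t(k',v,e)&=\mathbf 1\{k'\ne k,\ v_t=v\}\,\mathbf 1_e\,(o_t(k')-v)\,Y_t^i .
\end{aligned}
$$
Here $k'$ ranges over all keys, $v$ over $\mathcal V$, and $e$ over the conditions
$$
\{\text{plain},\ x_t^i=x\}\qquad\text{and}\qquad\{k\text{ open},\ a_t=x,\ u_t\le2^{-j}\},
$$
for $x\in[N]$ and $0\le j\le2J$. The statistic $\xi$ measures trends in the costs, $\zeta$ measures the effect of unequal labels, and $\tau$ measures the influence of the key $k'$.

### 3.4 Changing keys and labels

When a block $I$ ends, a shared coin declares it *active* with probability $1/\Lambda$. If $I$ lies within the agent's current phase, the agent holds the following *trials*.

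| Trial | Score $\mathsf z$ | Rate $\alpha$ |
|---|---|---|
| drift | $\lVert\xi(I)\rVert_\infty/r$ | $1$ |
| listening, for each $k'\ne k$ | $\max_{v,e}\lvert\sum_{t\in I}\tau_t(k',v,e)\rvert/(\theta\sqrt{\lvert I\rvert})$ | $\Lambda^{-38}$ |
| label, for each $(l,d)$ with $\lvert I\rvert\le2^l$ | $\lvert\sum_{t\in I}\zeta_t(l,d)\rvert/(\theta\sqrt{\lvert I\rvert})$ | $1$ |

Each trial on each block has its own uniform variable $V\in[0,1]$, shared by all agents. The trial *fires* if $I$ is active and $V<\alpha\varphi(\mathsf z)$, where
$$
\varphi(\mathsf z)=\min\bigl\{1,\ K^{-4}(K^{4(\mathsf z-1)}-1)_+\bigr\}.
$$
Thus $\varphi=0$ for $\mathsf z\le1$ and $\varphi=1$ for $\mathsf z\ge3$. Since $\ln(\varphi+K^{-4})$ is $(4\ln K)$-Lipschitz,
$$
|\mathsf z-\mathsf z'|\le\Lambda^{-74}\quad\Longrightarrow\quad|\varphi(\mathsf z)-\varphi(\mathsf z')|\le\Lambda^{-73}\bigl(\varphi(\mathsf z)+K^{-4}\bigr). \tag{3}
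$$

**Events.** If a drift or listening trial fires in episode $t$, the agent has an *event* and its phase $\Phi$ ends. The event is an *alarm* if a listening trial fired. A fair coin for episode $t$, shared by all agents, decides what happens.

- On heads, the agent *refreshes*. It keeps its word and takes birth time $t$.
- On tails after an alarm, it *jumps*. It adopts the first key $k'$, in a fixed order, whose trial fired.
- On tails without an alarm, it *moves*. It appends the letter $\lfloor\xi(\Phi)/h+O_t\rfloor$ and takes birth time $t$. The offset $O_t$ is shared and uniform on $[0,1)^N$.

A move requires $r<K$, so words never exceed length $PJ$.

**Labels.** When a label trial fires, that label is set to the value of a second shared fair coin for the episode. All labels are reset to $0$ when a phase begins. Labels of level $l$ are also reset to $0$ when a block of level $l$ begins, with the following exception.

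Suppose that the level-$l$ block $H$ is the right half of a block $H'\cup H$, and that $H'$ lies in the current phase. For each $d$ the agent then places a *bet*, by setting
$$
b(l,d)=\mathbf 1\{U_{H,d}<m\},\qquad m=\min\bigl\{1,\ \beta(J-l)(-\xi_d(H'))_+\bigr\},\qquad\beta=\frac1{\Lambda^4r}.
$$
Here $U_{H,d}$ is shared and uniform on $[0,1]$.

We call the activity coins, the variables $V$, the two fair coins and $O_t$ the *closing coins*. They are drawn independently at the end of the episode in which they are used.

**Why should this work?** Agents with the same key see the same statistics up to noise, so they almost always change keys together. If they do split, each group either feels no influence and can learn alone, or detects another key and joins it. A drift trial fires only after a trend far above the noise level, and the bets profit from such trends.

## 4 Theoretical results

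**Theorem 1.** In every convention game with error $\varepsilon$, the algorithm of Section 3 satisfies
$$
\mathrm{Reg}\le\Lambda^{278}\bigl(\sqrt K+\varepsilon K\bigr).
$$

**Theorem 2.** Consider Dec-MASSPs that satisfy Assumptions 1 and 2.

(a) There is a communication-free algorithm with
$$
\mathcal R(K)\le B\cdot\mathrm{poly}(n,N,\log K)\cdot\bigl(\sqrt K+\varepsilon K\bigr).
$$

(b) If $B$ is an integer, $K\ge N$ and $\varepsilon\le1/2$, then every communication-free algorithm has, on some instance,
$$
\mathcal R(K)\ge\tfrac B{40}\bigl(\sqrt{NK}+\varepsilon K\bigr).
$$

(c) A central controller that sees all costs achieves $\widetilde O(B\sqrt{NK})$ for every $\varepsilon$.

**Remark 1.** The list may contain all joint policies of a finite problem, including those that give different tasks to different roles. So Theorem 2(a) covers routing with arbitrary load-dependent costs, as well as every finite symmetric game. Polynomial dependence on $N$ is unavoidable in this generality, even for a central controller.

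## 5 Outline of proofs

We set up the notation for Theorem 1 and state the intermediate lemmas. They are proved in Appendix C.

A superscript $\circ$ denotes an *ideal mean*. This is the conditional expectation given the past and the current labels, computed as if $Y_t^i$ had mean exactly $f_t^i(\mathbf x_t)$.

For an agent with key $k$, let $\ell_t(x;v)$ be its ideal mean cost when all holders of $k$ follow $x$, while each other key is open independently with probability $v$. Let $\tilde\ell_t(x)$ be the average of $\ell_t(x;v_t)$ given that $k$ is closed. Let $\ell_t^{\rm op}$ be the ideal mean cost given that $k$ is open. We extend costs linearly to distributions. Then
$$
\xi_t^\circ(x)=\tfrac14p(x)\bigl(\tilde\ell_t(x)-\tilde\ell_t(p)\bigr),
$$
and we define
$$
\bar\xi_t(x)=\tfrac14p(x)\bigl(\ell_t(x;1)-\ell_t(p;1)\bigr).
$$
Three facts follow from (1) and the independence of the draws across keys.

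- **(F1)** Holders of the same key have the same $\xi_t^\circ$, $\bar\xi_t$ and $\tau_t^\circ$. If nobody holds $k'$, then $\tau_t^\circ(k',v,e)=0$.
- **(F2)** Holders of the same key with the same label $b(l,d)$ have the same $\zeta_t^\circ(l,d)$. It is zero if all holders agree on that label.
- **(F3)** The vector $\bar\xi_t$ depends only on $t$ and on who holds which key, because open keys ignore labels.

The *reference score* of a trial is its score computed from $\bar\xi$, $\tau^\circ$ or $\zeta^\circ$ in place of $\xi$, $\tau$ or $\zeta$. A *glitch* is a drift or listening trial whose outcome would change under the reference score, or a move whose letter would change under $\bar\xi$. An episode is *irregular* if some agent has a glitch or an alarm in it.

Appendix C defines a good event $\mathcal G$ with probability at least $1-K^{-10}$. The first two lemmas say that whatever goes undetected is small.

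**Lemma 2.** On $\mathcal G$, let $I$ be an interval within a phase of an agent. Then $\|\xi(I)\|_\infty\le\Lambda^3r$, and every listening statistic satisfies $|\tau(I)|\le\Lambda^{41}\theta\sqrt{|I|}$. Suppose also that $I$ lies in a block of level $l$, and that none of the agent's label trials for $(l,d)$ fires in $I$ before its last episode. Then the statistic for $(l,d)$ satisfies $|\zeta(I)|\le\Lambda^3\theta\sqrt{|I|}$.

**Lemma 3.** On $\mathcal G$, let $I$ be an interval within a phase of an agent. Suppose the team has had at most $2E$ events before the last episode of $I$. Then:

(a) any two of $\xi(I)$, $\xi^\circ(I)$ and $\bar\xi(I)$ differ by at most $\lambda\sqrt{|I|}$ in each coordinate;

(b) $\bigl|\sum_{t\in I}(\ell_t^{\rm op}-\tilde\ell_t(p))\bigr|\le\lambda\sqrt K$;

(c) $\bigl|\sum_{t\in I}(\tilde\ell_t(x)-\ell_t(x))\bigr|\le\lambda\sqrt K\,\bar w(x)$, where $\bar w(x)$ is the largest weight of $x$ among the keys held during $I$.

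The next two lemmas say that disagreements end quickly.

**Lemma 4.** On $\mathcal G$, the team has fewer than $E$ events, and at most $\Lambda^3-n$ alarms and glitches in total. Every jump is to a key that some agent has held before.

Fix a key, a block of level $l<J$ and a direction $d$. Cut the block after every episode in which the set of holders changes or a holder's label trial for $(l,d)$ fires. We call the pieces *spells*.

**Lemma 5.** On $\mathcal G$, there are at most $\Lambda^4$ spells if the key is held when the block begins. If no holder begins the block with label $1$, then all holders have label $0$ throughout the block.

Fix a minimizer $x^*$ of $\sum_t\ell_t(x)$. Let $r_{\max}$ and $W$ be the maxima of $r$ and $Rw(x^*)$ over all words that the agents ever acquire. For each agent and each phase $\Phi$, put
$$
\mathrm{bet}_t=\sum_{l,d}\bigl(4q\,b(l,d)\,\xi_{t,d}^\circ+\zeta_t^\circ(l,d)\bigr),\qquad
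\rho_\Phi=\sum_{t\in\Phi}\bigl(\tilde\ell_t(p)-\tilde\ell_t(x^*)\bigr)=-4w(x^*)\sum_{t\in\Phi}\xi_t^\circ(x^*).
$$
A sum over moves runs over all phases, of all agents, that end in a move.

**Lemma 6.** $\displaystyle\mathbb E\sum_{i,t}\mathrm{bet}_t\le\mathbb E\Bigl[\Lambda^{17}r_{\max}-\Lambda^{-5}\sum_{\rm moves}r\Bigr]$.

**Lemma 7.** The update (2) is well defined, and $1\le w\le K^2$ for every word. On $\mathcal G$,
$$
\sum_{\rm moves}2\rho_\Phi\le-\Lambda^4W+\Lambda^{-6}\sum_{\rm moves}r+2\Lambda^{25}r_{\max}.
$$

The term $-\Lambda^4W$ pays for every error in the estimated cost of $x^*$. The profit in Lemma 6 pays for the growth of the scale.

## 6 Discussion

As a function of $K$, the price of having no communication is an additive term of order $\varepsilon K$. A separation in the exponent of $K$ therefore requires differences between the agents. It cannot come from congestion, coupled dynamics, local observations or non-linearity alone.

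The result has limits. The polynomial in Theorem 1 has a very large degree, and the search over keys is not computationally efficient. The bound depends on $N$ and not on a feature dimension, so it does not settle the dependence on $n$ and the dimension in the linear model of [7]. Assumption 1 is stronger than a bound on the optimal cost-to-go. It remains open whether the factor $\sqrt N$ is attainable, and whether shared randomness is necessary.

## Appendix A. Proof of Theorem 1

The definition of $\zeta$ and the identity $\sum_{l,d}4q=1$ give
$$
(Y_t^i)^\circ=\tfrac12\ell_t^{\rm op}+\tfrac12\tilde\ell_t(p)+\mathrm{bet}_t .
$$
Summing over all phases of all agents,
$$
n\,\mathrm{Reg}=\mathbb E\sum_{i,t}\mathrm{bet}_t+\mathbb E\sum_\Phi\rho_\Phi+\mathbb E\sum_\Phi\sum_{t\in\Phi}\Bigl(\tfrac12\bigl(\ell_t^{\rm op}-\tilde\ell_t(p)\bigr)+\tilde\ell_t(x^*)-\ell_t(x^*)\Bigr).
$$
Every random quantity below has magnitude at most $K^6$. The complement of $\mathcal G$ therefore contributes at most $1$ in total.

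On $\mathcal G$ there are at most $2E$ phases, and $\bar w(x^*)\le W/r_1$. By Lemma 3, the last sum is at most
$$
2E\lambda\sqrt K\,(1+W/r_1)\le r_1+W .
$$

At most $\Lambda^3$ phases end in an alarm or end without an event. For each of them, Lemmas 2 and 3 give $\rho_\Phi\le8\Lambda^3r\,w(x^*)\le W$.

Every other phase ends in a move exactly when a fresh fair coin shows tails. Hence the sum of $\rho_\Phi$ over these phases has the same expectation as $\sum_{\rm moves}2\rho_\Phi$.

Now apply Lemmas 6 and 7. The coefficient of $W$ is $1+\Lambda^3-\Lambda^4<0$, so
$$
n\,\mathrm{Reg}\le\mathbb E\Bigl[\mathbf 1_{\mathcal G}\Bigl(\Lambda^{26}r_{\max}-\tfrac12\Lambda^{-5}\sum_{\rm moves}r\Bigr)\Bigr]+1 .
$$
On $\mathcal G$, jumps lead only to keys held before. So every letter of an acquired word was appended in a move of some agent. If $r_{\max}>r_1$, there were therefore at least $P=\Lambda^{32}$ moves at scale $r_{\max}/2$, and the inner bracket is negative. Otherwise it is at most $\Lambda^{26}r_1$. Hence
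$$
\mathrm{Reg}\le\Lambda^{26}r_1+1\le\Lambda^{278}\gamma\sqrt K=\Lambda^{278}(\sqrt K+\varepsilon K).\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

Part (a) follows from Lemma 1 and Theorem 1. For (c), the controller runs Exp3 [2] on the average of the agents' costs, clipped as in the proof of Lemma 1.

For (b), take $N$ disjoint paths of $B$ links from the start to the goal, with deterministic motion. Joint policy $x$ sends every role along path $x$. Each agent observes only its own position and cost.

First, let $L_t\in\{0,1\}^N$ be a sequence of bandit losses. Every agent pays $L_t(x)$ per step if all are on path $x$, and $1$ per step otherwise. These environments are invariant under renaming. A single bandit player can simulate the team by pulling the arm chosen by agent 1, and its loss is at most the team's cost per step. By [2, Theorem 5.1], every bandit algorithm has regret at least $\frac1{20}\min\{\sqrt{NK},K\}$ on some sequence. So $\mathcal R(K)\ge B\sqrt{NK}/20$ on some instance.

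Second, fix a path $x_0$. Agent 1 always pays $1/2$ per step. The others pay $1/2-\varepsilon$ if agent 1 is on $x_0$, and $1/2$ otherwise. Assumption 2 holds, with constant costs as the comparison. The behaviour of agent 1 does not depend on $x_0$. For some $x_0$ it therefore takes that path in at most $K/N$ episodes in expectation, and
$$
\mathcal R(K)\ge\frac{n-1}n\Bigl(1-\frac1N\Bigr)\varepsilon BK\ge\frac{\varepsilon BK}4 .
$$
The larger of the two bounds is at least their average. $\blacksquare$

## Appendix C. Proofs of intermediate lemmas

### C.1 Proof of Lemma 1

Let $C$ be an agent's episode cost. When the accumulated cost first exceeds $3Bj$, it does so by at most $1$. By Assumption 1 and Markov's inequality, it then goes on to exceed $3B(j+1)$ with probability at most $1/2$. Thus $\Pr(C>3Bj)\le2^{-j}$, and $\mathbb E(C-3BJ)_+\le6B/K$.

Put $Y=\min\{C/(3BJ),1\}$. Let $3BJf_t^i(\mathbf x)$ be the expected cost in the comparison environment, averaged over the role permutation. Then the mean of $Y$ is within $\varepsilon+2/K$ of $f_t^i$.

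If $x^i=x^j$, exchanging the roles of $i$ and $j$ merely renames these two agents. The exchange preserves the uniform law of the permutation, which proves (1). Invariance also shows that $3BJ\ell_t(x)$ is the average cost of $x$ in the comparison environment. Passing to the true environment changes each of the two terms of the regret by at most $\varepsilon BK$. $\blacksquare$

### C.2 The good event

Let $\mathcal G$ be the event that the following three statements hold.

**(G1)** For every agent, statistic and interval $I$, the observed and ideal sums over $I$ differ by at most $\sigma\sqrt{|I|}$.

The bias is at most $\varepsilon|I|\le\varepsilon\sqrt K\sqrt{|I|}$. By the Azuma–Hoeffding inequality, the noise exceeds $\Lambda^{18}\sqrt{|I|}$ with probability at most $2e^{-\Lambda^{36}/2}$. There are at most $e^{\Lambda^{34}}$ keys, so a union bound applies.

**(G2)** Fix an agent and a family of trials with rate $\alpha$: its drift trials, its listening trials, or its label trials for one $(l,d)$. Call an episode *saturated* if a trial of the family held in it has score at least $3$. Among any $\Lambda^2/\alpha$ consecutive saturated episodes, one contains a firing of the family.

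Each saturated episode has a firing with conditional probability at least $\alpha/\Lambda$. So for each agent, family and starting episode, this fails with probability at most $e^{-\Lambda}$.

**(G3)** Each adapted sequence of indicators $Z_j$ counted in C.5 and C.6, with conditional probabilities $\pi_j$, satisfies on every initial segment
$$
\sum Z_j\le2\sum\pi_j+\Lambda,\qquad\sum\pi_j\le2\sum Z_j+\Lambda .
$$
The processes $\exp(\sum Z_j-(e-1)\sum\pi_j)$ and $\exp((1-e^{-1})\sum\pi_j-\sum Z_j)$ are supermartingales. By the maximal inequality, each sequence fails with probability at most $2e^{-\Lambda/2}$. We use at most $K^3$ sequences.

Altogether, $\Pr(\mathcal G)\ge1-K^{-10}$.

### C.3 Proof of Lemma 2

Let $\vartheta=r$ for the drift statistics, and $\vartheta=\theta\sqrt{|I|}$ for the others. Let $\alpha$ be the rate of the corresponding trial. Suppose the sum over $I$ exceeds
$$
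\Lambda^3\vartheta/\alpha\ \ge\ (\Lambda^2/\alpha+1)(6J\vartheta+1).
$$
The case of a negative sum is symmetric.

Cut $I$ whenever the sum since the last cut reaches $6J\vartheta$. Increments are at most $1$, so this produces at least $\Lambda^2/\alpha+1$ complete pieces. Each piece contains a block with sum at least $3\vartheta$. Hence $I$ has $\Lambda^2/\alpha$ saturated episodes before its last one, and none of them has a firing. This contradicts (G2). $\blacksquare$

### C.4 Proof of Lemma 3

Fix a condition $e$. It prescribes whether the agent's own key is open. Let $g_t(v)$ be the ideal mean of $\mathbf 1_eY_t^i$ when the own bit has that value and the other keys are open independently with probability $v$. This is a polynomial in $v$ of degree less than $n$.

Let $\iota_{t,k'}(v)$ be the change in that mean when the bit of $k'\ne k$ is switched from $0$ to $1$. It vanishes unless $k'$ is held. Differentiating the product measure (Russo's formula) gives $g_t'=\sum_{k'}\iota_{t,k'}$. For $v\in\mathcal V$,
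$$
\tau_t^\circ(k',v,e)=\frac{\Pr(\text{own bit as in }e\mid v_t=v)\;v(1-v)}{2n^2}\;\iota_{t,k'}(v).
$$
The coefficient does not depend on $t$ and is at least $1/(64n^6)$.

At most $2E+1$ keys are held during $I$. By Lemma 2 and (G1), the polynomial $F=\sum_{t\in I}g_t'$ satisfies
$$
|F(v)|\le128n^6(2E+1)\Lambda^{133}\gamma\sqrt{|I|}\qquad\text{for all }v\in\mathcal V .
$$
Markov's inequality for polynomials of degree at most $n$ on $[0,1]$ states that $\|F'\|_\infty\le2n^2\|F\|_\infty$. Every point of $[0,1]$ is within $1/(4n^2)$ of $\mathcal V$, so $\|F\|_\infty\le2\max_{\mathcal V}|F|$. Integrating $F$ gives
$$
\Bigl|\sum_{t\in I}\bigl(g_t(v)-g_t(v')\bigr)\Bigr|\le\Delta:=\Lambda^{175}\gamma\sqrt{|I|}\qquad\text{for all }v,v'\in[0,1]. \tag{4}
$$

For $e=\{\text{plain},\ x_t^i=x\}$ we have $g_t(v)=\frac12p(x)\ell_t(x;v)$. Averaging (4) over $v$ gives
$$
p(x)\Bigl|\sum_{t\in I}\bigl(\tilde\ell_t(x)-\ell_t(x;v')\bigr)\Bigr|\le2\Delta . \tag{5}
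$$
Part (a) follows from (5) with $v'=1$ and from (G1).

For (b), add the polynomials of the $N$ open conditions with $j=0$. At $v=0$ their sum is $\ell_t(p;0)$, because an open key plays with law $p$ and closed keys ignore $(a_t,u_t)$. Its average over $v_t$, given that the own key is open, is $\ell_t^{\rm op}$. By (4) and (5), the quantity in (b) is at most $3N\Delta$.

For (c), take $j=\lceil\log_2\bar w(x)\rceil\le2J$ and $e=\{k\text{ open},\ a_t=x,\ u_t\le2^{-j}\}$. On $e$, every open key follows $x$. Hence
$$
g_t(1)=2^{-j}\ell_t(x)/N,\qquad g_t(0)=2^{-j}\ell_t(x;0)/N .
$$
By (4) and (5), the quantity in (c) is at most $(2N+2)\,\bar w(x)\,\Delta$. $\blacksquare$

### C.5 Proof of Lemma 4

Consider the episodes up to the first one in which the team's number of events reaches $E$, or all episodes if there is none. They contain at most $2E$ events, so Lemma 3 applies to them. We show that they contain fewer than $E$ events. It follows that they are all the episodes.

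By (F1) and (G1), a listening trial on $I$ can have a score or reference score above $1$ only if its target is held during $I$. This proves the last claim of the lemma.

**Glitches.** Fix an agent. By (G1) and Lemma 3(a), its scores are within $\Lambda^{-74}$ of the reference scores. At most $K^4$ of its drift and listening trials have either score above $1$, and at most $2E(J+1)(2E+2)$ of them fire.

Reveal the activity coins first and then the variables $V$ one at a time. By (G3), the conditional firing probabilities sum to at most $\Lambda E^2-1$. By (3), the conditional glitch probabilities then sum to at most $\Lambda^{-72}E^2=1$.

A move has a rounding glitch with conditional probability at most $N\lambda\sqrt K/h\le1/(2E)$. By (G3), the agent has at most $3\Lambda$ glitches of both kinds. So the team has $G\le3n\Lambda$ glitches.

**Wasted jumps.** A jump to $k'$ in episode $t$ is *successful* if some agent holds $k'$ in that episode and has no event in it. We call that agent the *host*. Otherwise the jump is *wasted*.

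Consider a wasted jump caused by a trial on a block $I$ ending at $t$. Either $k'$ was left in an earlier event within $I$, or a current holder of $k'$ has an event at $t$. Holders of $k'$ do not use the variable $V$ of this trial, so their events are independent of it. Given everything before the closing coins, an agent therefore wastes a jump at $t$ with probability at most
$$
\Lambda^{-38}\sum_{I\text{ ending at }t}\Bigl(\#\{\text{events in }I\text{ before }t\}+\sum_{j=1}^n\Pr(j\text{ has an event at }t)\Bigr).
$$
By (G3), the sum of these bounds over $t$ is at most $\Lambda^{-38}(J+1)(6E+n\Lambda)\le1$. By (G3) again, each agent wastes at most $2\Lambda$ jumps.

**Successful jumps.** Partition the agents into *groups* according to their key and the first episode of their current phase. In an episode without glitches, the members of a group make the same decision, by (F1). The partition can then only become coarser. It starts with one group, and each episode with a glitch adds fewer than $n$ groups. So groups merge in at most $nG$ episodes without glitches.

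Consider a successful jump of agent $i$ in episode $t$, and let $t'$ be the episode of its next event. Call the jump *lucky* if both of the following hold:

- no block that contains $t$ and ends in $(t,t']$ is active;
- the event at $t'$ is a refresh.

If there is no next event, we take $t'=K$ and drop the second condition. Given the history through $t$, the jump is lucky with probability at least $1-(J+1)/\Lambda-1/2\ge1/4$. Luck is decided by the end of episode $t'$.

Suppose the jump is lucky, there is a next event, and no glitch occurs in $(t,t']$. Then only blocks that begin after $t$ can fire for $i$ or for its host. On these blocks the two agents have the same reference scores. So the host's next event is also at $t'$, and both agents refresh. They obtain the same key and begin a phase together, so two groups merge.

The intervals $(t,t']$ of agent $i$ are disjoint. Setting aside its last jump, we conclude that it has at most $1+G+nG\le5n^2\Lambda$ lucky jumps. By (G3), it has at most $42n^2\Lambda$ successful jumps.

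**Conclusion.** An alarm is a jump with conditional probability $1/2$. By (G3), each agent has at most $175n^2\Lambda$ alarms. Since $175n^3\Lambda+G\le\Lambda^3-n$, this proves the bound on alarms and glitches.

Between two jumps an agent makes at most $PJ$ moves, so the team makes at most $\Lambda^3PJ$ moves. An event is a move or a jump with conditional probability $1/2$. By (G3), the number of events is at most
$$
4(\Lambda^3PJ+\Lambda^3)+2n\Lambda<E .\qquad\blacksquare
$$

### C.6 Proof of Lemma 5

As long as the holders have agreed on the label since the block began, (F2) and (G1) keep their label scores below $1$. No label trial fires during that time. New holders arrive with label $0$. This proves the second claim.

For the first claim, we identify the key by an agent who holds it when the block begins, so that (G3) covers all cases. Let $S$ be the number of spells. By Lemma 4, the set of holders changes at most $2\Lambda^3$ times.

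Call a label trial of a holder *faulty* if its outcome would change under the reference score. An agent has at most $(J+1)S$ firings for this key, block and direction. As in C.5, (3) and (G3) show that the team has at most $S/100+2n\Lambda$ faulty trials.

Divide the spells into consecutive pairs. Call a pair *lucky* if both of the following hold:

- for each of its spells, no block that begins before the spell and ends in it is active;
- if the first spell ends with a firing, the label coin differs from the label of the lowest-numbered holder whose trial fires.

Each pair is lucky with conditional probability at least $1/4$.

Suppose a lucky pair has no faulty trial, and its first spell ends with a firing and no change of holders. Only blocks within that spell can fire. By (F2), the trial then fires for all holders who share the label of that lowest-numbered holder. They all switch to the other label, and the remaining holders keep it.

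The holders now agree, so $\zeta^\circ=0$ in the second spell. No trial on a block within that spell fires, and the blocks that began earlier are inactive. The second spell can therefore end only with a change of holders or at the end of the block.

So every lucky pair contains a faulty trial, a change of holders or the end of the block. By (G3),
$$
S\le8\Bigl(2\bigl(S/100+2n\Lambda+2\Lambda^3+1\bigr)+\Lambda\Bigr),
$$
which gives $S\le\Lambda^4$. $\blacksquare$

### C.7 Proof of Lemma 6

Split $\sum_{i,t}\mathrm{bet}_t$ into contributions indexed by an agent, one of its phases, a block $H$ of level $l<J$ and a direction. Call $H$ *disturbed* if the block of level $l+1$ containing it has an irregular episode. All pathwise claims below are made on $\mathcal G$.

**Disturbed blocks.** There are at most $2J\Lambda^3$ disturbed blocks. By Lemma 5 and (F2), a contribution vanishes unless its key was held when $H$ began. For each $H$, at most $\Lambda^3$ phases can have such a key, because a later phase obtains it only by a jump. So at most $\Lambda^7$ contributions of disturbed blocks are nonzero or carry a bet.

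By Lemmas 2 and 3, each spell contributes at most $3\Lambda^3r$ in magnitude. By Lemma 5, each of these contributions is at most $3\Lambda^7r_{\max}$.

**One bet.** If $H$ is undisturbed, nobody jumps during its parent block. For each key, either all its holders during $H$ place a bet on $H$, or none does. In the second case their contributions vanish.

Fix a bet on $H$ in direction $d$, placed in a phase $\Phi$. Let $m$ be its probability and $b$ its initial label. Put
$$
\delta=\lambda\sqrt{|H|},\qquad X=\xi_d(H\cap\Phi),\qquad D=\max_{\text{intervals }I\subseteq H\cap\Phi}|\xi_d(I)| .
$$
Let $c$ be the indicator that $|U_{H,d}-m|\le2J\beta\sigma\sqrt{|H|}$. Its mean over $U_{H,d}$ is $\bar c\le4J\beta\sigma\sqrt{|H|}$. If $H$ is undisturbed and $c=0$, then (G1) shows that all holders start with label $b$, and they keep it.

The value $X$ may depend on $b$, because other agents react to the bet. To remove this dependence, we define a *forecast*. Starting from the beginning of $H$, run all agents' keys forward with the actual closing coins, omitting the listening trials and using $\bar\xi$ in place of $\xi$. By (F3), the forecast is a function of the earlier history and the closing coins. These are jointly independent of $U_{H,d}$.

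Let $\tilde X$ and $\tilde D$ be the forecast values of $X$ and $D$, computed from $\bar\xi$ and clipped to magnitude $2\Lambda^3r$. Define
$$
\Gamma(b,c)=4qb\tilde X+b\delta+2\Lambda^4c(\tilde D+\delta).
$$
Independence gives the unconditional identity
$$
\mathbb E\sum_{\rm bets}\Gamma(b,c)=\mathbb E\sum_{\rm bets}\Gamma(m,\bar c). \tag{6}
$$

Suppose $H$ is undisturbed. Then the actual keys agree with the forecast throughout $H$, and the clipping has no effect. If $c=0$, Lemma 3(a) bounds the contribution by $4qb\tilde X+b\delta$. If $c=1$, Lemmas 2, 3 and 5 bound it by $\Lambda^4(\tilde D+2\delta)$. In both cases it is at most $\Gamma(b,c)$.

We also have $|\tilde X-X|\le\delta$, $|\tilde D-D|\le\delta$, $m\le J\beta|\xi_d(H')|$ and $8\Lambda^4\sigma\le\lambda$. Therefore
$$
\Gamma(m,\bar c)\le4qmX+2J\beta\delta\bigl(|\xi_d(H')|+D+\delta\bigr). \tag{7}
$$
For a disturbed block, $|\Gamma|$ and $|X|$ are at most $\Lambda^8r_{\max}$. We may therefore use (6) and (7) for all bets and ignore all other contributions, at a total additional cost of at most $\Lambda^{16}r_{\max}$.

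**Summing over a phase.** Let $\mathcal D$ be the set of blocks whose first episode lies in $\Phi$, and put
$$
Q=\sum_{I\in\mathcal D}\|\xi(I\cap\Phi)\|_2^2 .
$$
By Lemma 2, the truncation at $1$ in the definition of $m$ has no effect. Adding the two signs of each direction, the bets on a block $H$ with parent $I=H'\cup H$ satisfy
$$
\begin{aligned}
\sum_dmX&=-(J-l)\,\langle\xi(H'),\xi(H\cap\Phi)\rangle\\
&=-\frac{J-l}2\Bigl(\|\xi(I\cap\Phi)\|_2^2-\|\xi(H'\cap\Phi)\|_2^2-\|\xi(H\cap\Phi)\|_2^2\Bigr).
\end{aligned}
$$
The last expression vanishes if $H$ does not meet $\Phi$. So we may sum it over all $I\in\mathcal D$ of positive level.

The weight $J-l$ decreases by one with each level. In the resulting sum of weighted brackets, every block of positive level has coefficient at least $1$, and every single episode has coefficient at least $-J$. Hence
$$
\sum_{\text{bets in }\Phi}4qmX\le-2q\beta\bigl(Q-(J+1)N|\Phi|\bigr). \tag{8}
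$$

For the other terms of (7), the bets in $\Phi$ satisfy $\sum|H|\le2NJ|\Phi|$. Splitting an interval into at most $2J$ blocks gives $D^2\le2J\sum_{I}\xi_d(I)^2$, summed over the blocks $I\subseteq H\cap\Phi$. It follows that
$$
\sum_{\text{bets in }\Phi}\bigl(|\xi_d(H')|+D\bigr)^2\le\Lambda^2Q .
$$
Now use $2J\delta y\le y^2/\Lambda^3+\Lambda^3J^2\delta^2$ and $q\ge1/\Lambda$. Together with (8), the right sides of (7) sum over $\Phi$ to at most
$$
-\beta Q/\Lambda+\Lambda^6\lambda^2\beta|\Phi| .
$$
If $\Phi$ ends in a move, then $Q\ge r^2$, so the first term is at most $-\Lambda^{-5}r$. Over all agents and phases, the second terms sum to at most $n\Lambda^2\lambda^2K/r_1\le r_1$.

All the sums involved have magnitude at most $K^6$, so the complement of $\mathcal G$ contributes at most $1$. $\blacksquare$

### C.8 Proof of Lemma 7

**The update.** Put $y=8\hat\xi/R$, so that $\|y\|_\infty\le\eta:=16\Lambda^{-11}$. The function
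$$
\mu\mapsto\sum_x\frac{p(x)}{1+y(x)-\mu p(x)}
$$
is increasing. Since $\sum_xp(x)^2\ge1/N$, it is at least $1-\eta+\mu/N$ for $0\le\mu\le1/4$. For $-1\le\mu\le0$ it is at most $(1-|\mu|/(2N))/(1-\eta)$. So (2) has a solution with $|\mu|\le2N\eta$.

The clipping gives $w^+\le w+8K/R+|\mu|\le w+K$. Weights are reset at least every $P$ letters, so $1\le w\le N+PK\le K^2$.

**One move.** Define the potential
$$
\Psi(w)=R\Bigl(w(x^*)-\sum_x\ln w(x)\Bigr).
$$
For every acquired word it lies in $[-\Lambda R_{\max},W]$, where $R_{\max}=\Lambda^{14}r_{\max}$. From $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
$$
\sum_x\ln\frac{w^+(x)}{w(x)}\ge\sum_xy(x)-\mu-10N^2\eta^2 .
$$
By (2), we also have $-8\hat\xi(x^*)w(x^*)=R\bigl(w(x^*)-w^+(x^*)-\mu\bigr)$. Therefore
$$
-8\hat\xi(x^*)w(x^*)\le\Psi(w)-\Psi(w^+)-8\sum_x\hat\xi(x)+\Lambda^{-6}r .
$$

On $\mathcal G$, the vector $\xi^\circ(\Phi)$ lies within the clipping range, so $\|\hat\xi-\xi^\circ(\Phi)\|_\infty\le2h$. Its coordinates sum to zero. Hence
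$$
2\rho_\Phi\le\Psi(w)-\Psi(w^+)+\Lambda^{-6}r+16h\bigl(w(x^*)+N\bigr). \tag{9}
$$
Over fewer than $E$ moves, the last terms of (9) sum to at most $W+\Lambda r_1$.

After a restart, the potential of the new word is at most $\Psi(w^+)+\Lambda R-Rw^+(x^*)$. So a restart costs at most $\Lambda R$. If it raises the cap of $x^*$, it also yields a credit of at least $R$ times the old cap.

**Summing.** Jumps divide the agents' moves into at most $\Lambda^3$ chains, and (9) telescopes along each chain. The endpoints contribute at most $\Lambda^3(W+\Lambda R_{\max})$.

At one scale, each cap is raised at most $1+4\Lambda^5\ln K$ times along a chain, because $w^+\le K^2$. A chain therefore has at most $\Lambda^7$ restarts. All restarts together cost at most $\Lambda^{11}R_{\max}=\Lambda^{25}r_{\max}$.

Finally, take a word that attains $W$. Each of its letters was appended in a distinct move of some agent. At its current scale, the cap of $x^*$ rose geometrically from $N$ to some $\kappa\ge w(x^*)$. The old caps sum to $\Lambda^5(\kappa-N)$. These moves therefore yield a total credit of at least $\Lambda^5(W-NR_{\max})$.

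Adding the terms, the coefficient of $W$ is $1+\Lambda^3-\Lambda^5\le-\Lambda^4$. Apart from $\Lambda^{-6}\sum_{\rm moves}r$, the remaining terms sum to at most $2\Lambda^{25}r_{\max}$. $\blacksquare$
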